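# How far repeated measurements of a stationary mediator can narrow the bounds for causal mediation effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Under unmeasured mediator–outcome confounding, the sharp bounds on separable and natural effects in a two-arm trial are often uninformative. We determine how much repeated measurements of the mediator can help. The outcome is binary, the confounder is arbitrary, and the mediator process is stationary given the confounder and acts through its most recent value or values.

For a binary mediator, we give closed-form sharp bounds for two stationary measurements and for any number of exchangeable ones. For any finite-valued mediator, we find the limit of the sharp bounds as the number $T$ of measurements grows and prove a lower bound on its width. This barrier persists when the measurements are known to be i.i.d. given the confounder. If the mediator is binary and its earlier values add nothing to the prediction of the treated outcome, the limit contains the Robins–Richardson interval contracted by the long-run test–retest correlation of the control arm. This factor is best possible.

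For conditionally i.i.d. binary measurements satisfying overlap and Lipschitz conditions, the worst-case distance to the limit has order $T^{-1/2}$ if only exchangeability is assumed, and $T^{-1}$ if independence is assumed. Finally, one pre-randomization replicate of the untreated mediator removes the barrier, provided its value recurs under treatment.

## 1 Introduction

Natural direct and indirect effects (Robins and Greenland, 1992; Pearl, 2001) involve the outcome under one treatment when the mediator takes its value under the other. Their usual identification requires a cross-world independence assumption. Robins and Richardson (2010) bounded the natural direct effect (NDE) when only this assumption is dropped, and Miles et al. (2017) extended their bounds.

Separable effects (Robins and Richardson, 2010) instead refer to interventions on two components of the treatment. Neither kind of effect is identified if the mediator and outcome have unmeasured common causes. Sharp bounds for natural effects in that case are due to Sjölander (2009) for one mediator and Gabriel et al. (2023) for two. Breum et al. (2025) showed that the same bounds are sharp for the corresponding separable effects, and that the Sjölander interval always contains the Robins–Richardson interval.

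Breum et al. also analyzed a peanut allergy trial in which the mediator was measured at baseline and at three follow-up visits. With the last measurement as the mediator, their bounds under confounding have width 0.735. With an earlier measurement added as a second mediator, the width is 1. Yet earlier measurements should carry information about a confounder that is stable over time.

In this work we ask how far that information can narrow the bounds. We derive sharp bounds that use it, and we find their limit. We show that a long record can remove the confounding of the mediator's effect and still leave the separable effect unidentified. The Robins–Richardson bounds, which Breum et al. list only for the natural effect, then reappear for the separable effect.

The closest earlier work is that of Chernozhukov et al. (2013). They bound average effects in nonseparable panel models under time homogeneity and give conditions under which the bounds shrink exponentially to a point. We borrow their distinction between subjects whose regressor changes and those whose regressor does not. Conditioning on symmetric functions of a record goes back at least to Altonji and Matzkin (2005). Our problem differs in that each subject has one outcome and one treatment, while the estimand combines the two arms.

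Recent panel methods for mediation obtain point identification from outcomes in several periods, through fixed-effects models (Wu and Xiao, 2026) or parallel trends (Huber and Oberhänsli, 2026). Dawid et al. (2019) ask a question analogous to ours for the probability of causation along an unconfounded chain of mediators. To our knowledge the results below are new. The classical tools are credited where they are used.

Sections 2 and 3 give the model and the estimand, and Section 4 recalls earlier bounds. Section 5 states the results, which Section 6 compares with the earlier bounds. Section 7 gives an example and Section 8 concludes. Proofs are in the Supplementary Materials.

## 2 Preliminaries

### 2.1 Setting: a repeatedly measured mediator

Let $A$ be a binary randomized treatment with components $A^M$ and $A^Y$, and let $Y$ be a binary outcome. A mediator with values in a finite set $\mathcal M$ is measured $T$ times after randomization. We number the measurements **backwards in time**, so that $M_1$ is the last, and write $\mathbf M=(M_1,\dots,M_T)$. We allow $T=\infty$. The structural equations are

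$$
A=F_A(\epsilon_A),\quad A^M\equiv A^Y\equiv A,\quad \mathbf M=F_M(A^M,U,\epsilon_M),\quad Y=F_Y(A^Y,M_1,U,\epsilon_Y). \tag{1}
$$

Here $U,\epsilon_A,\epsilon_M,\epsilon_Y$ are independent, and $U$ is unmeasured and unrestricted. Earlier measurements may affect later ones. We write $\mathbf M(a)=F_M(a,U,\epsilon_M)$ and $Y(a,m)=F_Y(a,m,U,\epsilon_Y)$.

For a binary mediator, $T=1$ is Setting I of Breum et al. The case $T=2$ is their Setting II(a), with $L=M_2$ and without the arrow $L\to Y$.

### 2.2 Assumptions on the mediator process

We consider three increasingly strong assumptions. Each is imposed conditionally on $U$, for both values of $a$.

- **A1.S) Stationarity:** $(M_1(a),\dots,M_{T-1}(a))$ and $(M_2(a),\dots,M_T(a))$ have the same law.
- **A1.E) Exchangeability:** the law of $\mathbf M(a)$ is invariant under permutations.
- **A1.I) Independence:** $M_1(a),\dots,M_T(a)$ are i.i.d.

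For two binary measurements, A1.S and A1.E both say that $\Pr\{M_1(a)=1\mid U\}=\Pr\{M_2(a)=1\mid U\}$.

A1.S permits arbitrary serial dependence. It also covers an outcome that depends on the last $k$ values of a stationary process, by taking each $M_t$ to be a window of $k$ consecutive values. With $k=2$ this restores the arrow $L\to Y$.

## 3 Estimand and identification

We study

$$
\theta=\Pr\{Y(A^Y=1,A^M=0)=1\}=\Pr\{Y(1,M_1(0))=1\}.
$$

The separable direct and indirect effects are

$$
\mathrm{SDE}(0)=\theta-\Pr(Y=1\mid A=0),\qquad \mathrm{SIE}(1)=\Pr(Y=1\mid A=1)-\theta .
$$

Under (1) they equal the corresponding natural effects. The other decomposition follows by exchanging the arms.

We absorb $\epsilon_Y$ into $U$, which preserves all the assumptions. The response vector $R=(R_m)_{m\in\mathcal M}$, with $R_m=Y(1,m)$, is then a function of $U$, and

$$
\theta=E\sum_m R_m\zeta_m,\qquad \zeta_m=\Pr\{M_1(0)=m\mid U\}. \tag{2}
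$$

The treated arm is informative about $R$ and the control arm about $\zeta$. Neither shows how the two are paired within subjects.

For $C\in\{S,E,I\}$, let $\Theta_T^C$ be the set of values of $\theta$ over all models (1) that satisfy A1.$C$ and reproduce the law of $(M_1,\dots,M_T,Y)$ in both arms. It is an interval, since two models can be mixed by adding a coin to $U$. Its endpoints are the sharp bounds, and $|\Theta_T^C|$ denotes its width. Clearly $\Theta_T^I\subseteq\Theta_T^E\subseteq\Theta_T^S$.

## 4 Previous bounds

Write $x_+=\max(x,0)$ and

$$
r_m=\Pr(M_1=m\mid A=0),\quad \mu_m=\Pr(Y=1\mid A=1,M_1=m),\quad p_{ym\cdot a}=\Pr(Y=y,M_1=m\mid A=a).
$$

For a binary mediator, the bounds of Sjölander (2009) are

$$
\Pr\{Y(1,M_1(0))=y\}\ge\max\{0,\;p_{y0\cdot1}-r_1,\;p_{y1\cdot1}-r_0\},\qquad y=0,1. \tag{3}
$$

Without an assumption linking the measurements, (3) remains sharp for every $T$. To see this, take any model for $(M_1,Y)$. For each $a$, draw the earlier measurements from their observed conditional law given $(M_1(a),Y(a,M_1(a)))$. Then include these draws and the errors $\epsilon_M,\epsilon_Y$ in $U$.

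Assuming no single-world confounding, Robins and Richardson (2010) obtained the interval

$$
\Theta_{RR}=\Big[\sum_m(\mu_m+r_m-1)_+,\ \sum_m\min(\mu_m,r_m)\Big].
$$

It contains the mediation formula $\theta_{\rm med}=\sum_m\mu_mr_m$.

## 5 Novel bounds results

### 5.1 Sharp bounds for finitely many measurements

For a random variable $X\in[0,1]$ and a random vector $q=(q_0,q_1)\in[0,1]^2$, define

$$
\mathcal L(X,q)=\max_{0\le s\le t\le1}\Big\{(1-t)Eq_0+sEq_1+(t-s)E(q_0+q_1-1)_+-E(s-X)_+-E(X-t)_+\Big\}. \tag{4}
$$

This depends only on the separate laws of $X$ and $q$.

For a binary mediator let $N=\sum_tM_t$, and let $\bar M$ have the law of $N/T$ in the control arm. Put

$$
h^y_m(k)=\Pr(Y=y\mid A=1,M_1=m,N=k),
$$

with value 0 when the conditioning event has probability zero. Let $h^y=(h^y_0(N),h^y_1(N))$, where $N$ is drawn from the treated arm.

**Theorem 1.** *Let the mediator be binary, let $T<\infty$, and let the observed law be compatible with A1.E. Then*

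$$
\Theta_T^E=\big[\mathcal L(\bar M,h^1),\ 1-\mathcal L(\bar M,h^0)\big].
$$

*In (4) it suffices to take $s,t\in\{0,1/T,\dots,1\}$.*

For $T=2$ this gives sharp symbolic bounds under stationarity alone. Let $p_{ym\ell\cdot a}=\Pr(Y=y,M_1=m,M_2=\ell\mid A=a)$ and $z_m=\Pr(M_1=M_2=m\mid A=0)$. For $y\in\{0,1\}$ put

$$
c_0=p_{y00\cdot1}+2p_{y01\cdot1},\qquad c_1=p_{y11\cdot1}+2p_{y10\cdot1},\qquad c=2\big(p_{y01\cdot1}-p_{(1-y)10\cdot1}\big)_+ .
$$

Then

$$
\Pr\{Y(1,M_1(0))=y\}\ge\max\left\{\begin{array}{ll}
c, & \tfrac12(c_0+c_1-z_0-z_1),\\
c_0-r_1, & \tfrac12(c_0+c-z_1),\\
c_1-r_0, & \tfrac12(c_1+c-z_0)
\end{array}\right\}. \tag{5}
$$

### 5.2 The limit of the sharp bounds

Now let $\mathcal M$ be any finite set, and suppose that the data are generated by a model satisfying A1.S with $T=\infty$. In the control arm, the long-run frequencies

$$
Z_m=\lim_{T\to\infty}\frac1T\sum_{t\le T}1(M_t=m)
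$$

exist almost surely by the ergodic theorem. In the treated arm define

$$
\eta(x)=\Pr(Y=1\mid A=1,\mathbf M=x),\qquad \tau_m=\inf\{t:M_t=m\},\qquad q_m=\eta(M_{\tau_m},M_{\tau_m+1},\dots).
$$

Thus $q_m$ is the observed risk for a subject's record read backwards from its most recent visit to $m$. It is defined when $\tau_m<\infty$.

Call a joint law of $(R,\mathbf M,Z)$, with $R\in\{0,1\}^{\mathcal M}$, *admissible* if $\mathbf M$ has its treated-arm law, $Z$ has its control-arm law, and

$$
E(R_m\mid\mathbf M)=q_m\quad\text{on }\{\tau_m<\infty\},\ \text{ for every } m.
$$

Let $\Theta_\infty$ be the interval of values of $E\sum_mR_mZ_m$ over admissible laws.

**Theorem 2.** *Suppose that the generating model satisfies A1.S with $T=\infty$.*

1. *For every $T$, $\Theta_\infty\subseteq\Theta_T^S$. The endpoints of $\Theta_T^S$ converge to those of $\Theta_\infty$.*
2. *If the generating model satisfies A1.I, then $\Theta_\infty\subseteq\Theta_T^I$ for every $T$. All three assumptions then give the same limit.*
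3. *For a binary mediator, $\Theta_\infty=[\mathcal L(Z_1,q^1),\,1-\mathcal L(Z_1,q^0)]$, where $q_m^1=q_m1(\tau_m<\infty)$ and $q^0_m=(1-q_m)1(\tau_m<\infty)$.*

### 5.3 A lower bound on the width

Suppose that $0<r_m<1$ for all $m$, and let

$$
\rho_m=\frac{\operatorname{Var}(Z_m)}{r_m(1-r_m)} .
$$

This is the long-run test–retest correlation of $1(M_t=m)$ in the control arm. Under A1.I it is the ordinary correlation between any two measurements. Where $\tau_m=\infty$, let $q_m$ be any fixed number in $[0,1]$.

**Theorem 3.** *Suppose that the generating model satisfies A1.S with $T=\infty$. Then $\Theta_\infty$ contains the interval*

$$
\Big[\sum_mE\{(1-\rho_m)q_mr_m+\rho_m(q_m+r_m-1)_+\},\ \sum_mE\{(1-\rho_m)q_mr_m+\rho_m\min(q_m,r_m)\}\Big].
$$

*Hence, for every $T$, any bounds that use only the law of $(A,M_1,\dots,M_T,Y)$ and are valid under A1.S have width at least*

$$
\sum_m\rho_m\,E\min(q_m,\,1-q_m,\,r_m,\,1-r_m). \tag{6}
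$$

*If the generating model satisfies A1.I, the same holds for bounds that are valid only under A1.I.*

### 5.4 How quickly the limit is reached

Consider binary measurements generated under A1.I with $T=\infty$, and let $\gamma=\Pr\{M_1(1)=1\mid U\}$. For $0<\delta<1/2$, let $\mathcal P(\delta,K)$ be the set of observed laws for which

- $\delta\le\gamma\le1-\delta$ almost surely, and
- $E(R_m\mid\gamma)=g_m(\gamma)$ for $K$-Lipschitz functions $g_0,g_1:[0,1]\to[0,1]$.

Both are properties of the observed law, because $\gamma$ is the long-run frequency in the treated arm and $q_m=g_m(\gamma)$. The case $K=0$ says that $Y$ is independent of the earlier measurements given $M_1$ and $A=1$. The case $K=\infty$ places no restriction on $g_m$. Define the worst-case excess width

$$
D_T^C(K)=\sup_{\mathcal P(\delta,K)}\big(|\Theta_T^C|-|\Theta_\infty|\big).
$$

**Theorem 4.** *Fix $\delta\in(0,1/2)$ and let $T\to\infty$.*

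1. *For $K<\infty$, $D_T^E(K)$ has exact order $T^{-1/2}$ and $D_T^I(K)$ has exact order $T^{-1}$.*
2. *For $K=0$,*
$$
D_T^S(0)\sim D_T^E(0)\sim\sqrt{\frac2{\pi T}},\qquad D_T^I(0)\sim\frac{2\beta}T,
$$
*where $\beta=0.2801\ldots$ is Bernstein's constant for polynomial approximation of $|x|$.*
3. *For every finite $T$, some law in $\mathcal P(\delta,\infty)$ has $\Theta_T^I=[0,1]$ and $\Theta_\infty=\{1/2\}$. Overlap alone therefore gives no uniform rate.*

### 5.5 One measurement before randomization

The barrier (6) concerns measurements taken after randomization. Suppose that we also observe a baseline variable $B\in\mathcal M$ satisfying the following assumption.

- **A2) Baseline replicate:** $B=F_B(U,\epsilon_B)$ with an independent error, and $\Pr(B=m\mid U)=\Pr\{M_1(0)=m\mid U\}$ for all $m$.

If the control condition is the status quo, A2 treats $B$ as an independent replicate of the untreated mediator. It does not require $B=M_1(0)$. Let

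$$
W_T=\sum_{j=1}^T1(M_t\ne M_1\text{ for all }2\le t\le j).
$$

This is the time since the mediator previously took its final value, capped at $T$.

**Theorem 5.** *Under A1.S and A2, for any finite $\mathcal M$ and $T$,*

$$
0\le\theta-E\{Y\,1(M_1=B)\,W_T\mid A=1\}\le\Pr(M_t\ne B\text{ for all }t\le T\mid A=1). \tag{7}
$$

*If A1.S holds with $T=\infty$ and the baseline value almost surely recurs in the treated arm, these bounds converge to $\theta$. Under A1.I with $\Pr\{M_1(1)=m\mid U\}\ge\delta$ for all $m$, their width is at most $(1-\delta)^T$.*

We do not claim that (7) is sharp for finite $T$. The weight $W_T$ acts as a subject-specific inverse probability weight, by the recurrence identity of Kac (1947). The design resembles the crossover design of Imai et al. (2013), but needs no intervention on the mediator.

Table 1 gives an overview.

| Bounds | Mediator | Assumptions beyond (1) | Status |
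|---|---|---|---|
| Sjölander, (3) | binary, any $T$ | none | sharp |
| (5) | binary, $T=2$ | A1.S | sharp |
| Theorem 1 | binary, finite $T$ | A1.E | sharp |
| Theorem 2 | finite-valued, $T\to\infty$ | A1.S or A1.I | limit of sharp bounds |
| Theorem 5 | finite-valued, finite $T$ | A1.S and A2 | valid |

*Table 1: Bounds on $\theta$. Each applies to both the separable and the natural effects.*

## 6 Relation of novel and previous bounds

In this section the mediator is binary and $0<r_1<1$. We write $\rho=\rho_0=\rho_1$.

### 6.1 The Sjölander bounds

For $T=1$ we have $Eh_m^y=p_{ym\cdot1}$ and $(h_0^y+h_1^y-1)_+=0$. The choices $(s,t)=(0,1),(0,0),(1,1)$ in (4) give the three terms of (3). For larger $T$ our intervals lie inside the Sjölander interval, because discarding the oldest measurement preserves each assumption.

### 6.2 The Robins–Richardson bounds

Under the conditions of Theorem 2, suppose that almost every treated subject eventually takes both mediator values. Then $\Pr\{Y(1,m)=1\}=Eq_m$ is identified, whatever the confounding.

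The same is not true of $\theta$. Unless $Y$ is a deterministic function of $\mathbf M$ in the treated arm, **$\Theta_\infty$ is a single point if and only if $\rho=0$.** Indeed, if $\rho=0$, then $Z$ is constant and $\theta=\sum_mr_mEq_m$. If $\rho>0$, then (6) is positive, because $q_{M_1}=\eta(\mathbf M)$ lies in $(0,1)$ with positive probability.

Suppose in addition that $Y$ is independent of the earlier measurements given $M_1$ and $A=1$. Then $q_m=\mu_m$, and

$$
(1-\rho)\,\theta_{\rm med}+\rho\,\Theta_{RR}\ \subseteq\ \Theta_\infty\ \subseteq\ \Theta_{RR}. \tag{8}
$$

The first inclusion is Theorem 3, and does not require every subject to take both values. The second follows from $(R_m+Z_m-1)_+\le R_mZ_m\le\min(R_m,Z_m)$.

The factor $\rho$ cannot be increased. For every $\rho\in[0,1]$, the first inclusion is an equality for some law (Section S4). At $\rho=1$, the limiting sharp bounds for the separable effect are exactly the Robins–Richardson bounds.

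## 7 Numerical example

Let $U$ be a fair coin. Under control, the measurements are independent Bernoulli variables with mean $1/6$ or $1/2$ according to $U$, and the risk is $0.1$. Under treatment they are independent with mean $2/3$, and the risk is $0.6$ if $M_1=0$ and $0.9$ if $M_1=1$. Thus $\theta=0.7$ and $\rho=1/8$. The analyst allows arbitrary confounding.

| Information used | $\theta$ | $\mathrm{SDE}(0)$ |
|---|---|---|
| Randomization only, (3) | $[0,\ 1]$ | $[-0.100,\ 0.900]$ |
| Two stationary measurements, (5) | $[0.275,\ 0.958]$ | $[0.175,\ 0.858]$ |
| Infinitely many measurements, Theorem 2 | $[0.617,\ 0.783]$ | $[0.517,\ 0.683]$ |
| Ten measurements and a baseline replicate, (7) | $[0.693,\ 0.705]$ | $[0.593,\ 0.605]$ |

*Table 2: Population bounds in the example.*

Here a second measurement determines the sign of the direct effect. No number of follow-up measurements reduces the width below $1/6$. With a baseline replicate, ten measurements give a width of about $0.012$.

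## 8 Discussion

Repeated measurements of a stationary mediator can narrow the bounds considerably, and Theorem 2 says exactly how far. Among subjects whose mediator varies, a long record removes the confounding. It cannot show whether those who respond to the mediator under treatment are those who would have high values without treatment. This matters when subjects differ persistently in the control arm, and it affects separable effects as much as natural ones. Theorem 5 shows that a suitable run-in measurement supplies the missing link.

Stationarity is a substantive assumption, and is doubtful for immune markers in growing infants. It implies that the observed mediator sequence is stationary in each arm, which can be checked. For the laws covered by Theorem 3, weakening the analyst's assumptions can only widen the bounds, so the lower bound continues to apply.

We have not obtained closed forms under A1.S for $3\le T<\infty$, or under A1.I for $2\le T<\infty$. Baseline covariates and repeated outcomes are additional data that the lower bound does not cover. We have also not addressed estimation.

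---

# Supplementary Materials

## S1 Three lemmas

An *arm model* consists of a latent variable $V$, a response vector $R(V)\in\{0,1\}^{\mathcal M}$, and a conditional law of $\mathbf M$ given $V$. Its outcome is $R_{M_1}$.

**Lemma 1.** *Take a control-arm model and a treated-arm model that satisfy A1.$C$ and reproduce the observed laws of their arms. Let $\zeta_m=\Pr(M_1=m\mid V)$ in the first, and let $R$ be the response vector of the second. Then $E\sum_mR_m\zeta_m\in\Theta_T^C$ for every coupling of $R$ and $\zeta$.*

*Proof.* Draw the control-arm latent variable $V_0$. Draw a value of $R$ from its conditional law given $\zeta(V_0)$ under the coupling. Then draw the treated-arm latent variable $V_1$ from its law given that value. Put $U=(V_0,V_1)$, and generate $\mathbf M(a)$ and $Y(a,\cdot)$ from $V_a$ as in the model for arm $a$. Each $V_a$ has its original law, so the observed laws and A1.$C$ are preserved. Now apply (2). ∎

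**Lemma 2.** *Let $X\in[0,1]$ and $R\in\{0,1\}^2$ have given laws.*

*(a) The minimum of $E\{R_0(1-X)+R_1X\}$ over couplings is $\mathcal L(X,R)$. The maximum in (4) is attained with $s,t$ in the support of $X$.*

*(b) If $E(R\mid\mathcal G)\ge q$ componentwise for a $\sigma$-field $\mathcal G$, then $\mathcal L(X,R)\ge\mathcal L(X,q)$. The expressions being maximized in (4) are identical for $R$ and $q$ if*

$$
R_0=1(\xi\le q_0),\qquad R_1=1(1-\xi\le q_1), \tag{S1}
$$

*where $\xi$ is uniform on $(0,1)$ and independent of $q$.*

*Proof.* (a) For $s\le t$,

$$
R_0(1-X)+R_1X\ge(1-t)R_0+sR_1+(t-s)R_0R_1-(s-X)_+-(X-t)_+ .
$$

This is checked for each of the four values of $R$. Equality holds if $R=(0,1)$ and $X\le s$, if $R=(1,0)$ and $X\ge t$, or if $R_0=R_1$ and $s\le X\le t$. Since $R_0R_1=(R_0+R_1-1)_+$, taking expectations gives the lower bound.

For attainment, write $X=Q(\omega)$ with $\omega$ uniform and $Q$ the quantile function, where $Q(0)$ is the least support point. Let $u=\Pr\{R=(0,1)\}$ and $v=\Pr\{R=(1,0)\}$. Assign $R=(0,1)$ to $\omega\le u$, assign $R=(1,0)$ to $\omega>1-v$, and place the other two values in between. Equality then holds almost surely with $s=Q(u)$ and $t=Q(1-v)$.

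(b) We have $ER_m\ge Eq_m$, and Jensen's inequality gives $ER_0R_1\ge E(q_0+q_1-1)_+$. These three quantities have nonnegative coefficients in (4). Under (S1), all three inequalities are equalities. ∎

The third lemma is a finite form of Kac's identity.

**Lemma 3.** *If $(M_1,\dots,M_T)$ is stationary, then $\Pr(\tau_m\le T)=E\{1(M_1=m)W_T\}$.*

*Proof.* Split $\{\tau_m\le T\}$ according to the largest $i\le T$ with $M_i=m$. By stationarity, the $i$th part has probability $\Pr(M_1=m,\ M_t\ne m\text{ for }2\le t\le T-i+1)$. Sum over $i$. ∎

## S2 Proof of Theorem 1

By the symmetry $Y\mapsto1-Y$, it suffices to treat the lower endpoint.

*Validity.* Under A1.E, and also under A1.S, we have $\zeta_1=E\{N(0)/T\mid U\}$. Hence (2) gives

$$
\theta=E\{R_0(1-\bar M)+R_1\bar M\},\qquad\bar M=N(0)/T. \tag{S2}
$$

Under A1.E, given $U$ and $N(1)$, the sequence $\mathbf M(1)$ is uniform over the arrangements with that sum. Thus $R$ is independent of $\mathbf M(1)$ given $N(1)$. It follows that $E\{R_m\mid N(1)=k\}=h_m^1(k)$ whenever $\Pr(M_1=m,N=k\mid A=1)>0$. Otherwise $h^1_m(k)=0$. Therefore $E\{R\mid N(1)\}\ge h^1$, and Lemma 2 gives $\theta\ge\mathcal L(\bar M,h^1)$.

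*Sharpness.* The same independence holds in each arm. The observed law of an arm is therefore determined by the law of $N$ and the risks given $(N,M_1)$.

In each arm, draw $N$ from its observed law. Draw the response vector by (S1) from that arm's risks, with undefined risks set to zero. Let the latent variable consist of $N$ and the response vector, and let $\mathbf M$ be a uniformly random arrangement with sum $N$.

These arm models satisfy A1.E and reproduce the data. In the control arm $\zeta_1=N/T$. By Lemmas 1 and 2, $\mathcal L(\bar M,h^1)$ is attained, and the maximum in (4) is reached on the stated grid. ∎

For $T=2$, the three expectations involving $h^y$ in (4) are $c_0$, $c_1$ and $c$. The six pairs $s\le t$ in $\{0,\frac12,1\}$ give (5).

## S3 Proof of Theorem 2

Let $\sigma(x_1,x_2,\dots)=(x_2,x_3,\dots)$. Call $f(\mathbf M)$ *invariant* if $f(\sigma\mathbf M)=f(\mathbf M)$ almost surely. Write $Z(\mathbf M)$ for the vector of long-run frequencies of a sequence $\mathbf M$.

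### S3.1 Consequences of stationarity

Let $V$ be finite-valued, and suppose that $(V,\sigma\mathbf M)$ and $(V,\mathbf M)$ have the same law.

**(a)** *Every conditional expectation $f(\mathbf M)=E\{\phi(V)\mid\mathbf M\}$ is invariant.* Indeed,

$$
E\{f(\mathbf M)f(\sigma\mathbf M)\}=E\{\phi(V)f(\sigma\mathbf M)\}=E\{\phi(V)f(\mathbf M)\}=Ef(\mathbf M)^2=Ef(\sigma\mathbf M)^2 .
$$

Hence $E\{f(\mathbf M)-f(\sigma\mathbf M)\}^2=0$.

**(b)** *Given $(V,Z(\mathbf M))$, the sequence is stationary, and $M_1$ has law $Z(\mathbf M)$.* Since $Z(\mathbf M)$ is invariant, $(V,Z(\mathbf M),\sigma\mathbf M)$ and $(V,Z(\mathbf M),\mathbf M)$ have the same law. The conditional probability of $M_t=m$ therefore does not depend on $t$. Averaging over $t$ and using bounded convergence shows that it equals $Z_m(\mathbf M)$.

**(c)** *If the law of $\mathbf M$ is a mixture of i.i.d. laws, then $\mathbf M$ is i.i.d. given $(V,Z(\mathbf M))$.* By the law of large numbers, $\mathbf M$ is i.i.d. given $Z(\mathbf M)$. Since i.i.d. sequences are ergodic, every invariant variable is almost surely a function of $Z(\mathbf M)$. By (a), this applies to $\Pr(V=v\mid\mathbf M)$. Thus $V$ is independent of $\mathbf M$ given $Z(\mathbf M)$.

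**(d)** *If $V=R$ and $(\mathbf M,R_{M_1})$ has the treated-arm law, then $E(R_m\mid\mathbf M)=q_m$ on $\{\tau_m<\infty\}$.* Let $f_m(\mathbf M)=E(R_m\mid\mathbf M)$. On $\{M_1=m\}$ it equals $\eta(\mathbf M)$ almost surely. By (a) and stationarity,

$$
f_m(\mathbf M)=f_m(\sigma^{t-1}\mathbf M)=\eta(\sigma^{t-1}\mathbf M)\quad\text{almost surely on }\{M_t=m\}.
$$

Take $t=\tau_m$.

The indicator $1(\tau_m<\infty)$ is invariant, since shifting cannot increase it and preserves its mean. Applying (a) and (d) to the generating model shows that $q_m1(\tau_m<\infty)$ is invariant too.

### S3.2 Every point of $\Theta_\infty$ is attainable

Take an admissible law, and let $\mathcal I$ be the $\sigma$-field of invariant events of $\mathbf M$. Given $\mathbf M$, draw $R^*$ from the conditional law of $R$ given $\mathcal I$. Then $R^*$ has the law of $R$. Since its conditional probabilities are invariant, $(R^*,\sigma\mathbf M)$ and $(R^*,\mathbf M)$ have the same law.

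By the last paragraph of S3.1, $E(R_m^*\mid\mathbf M)=E(R_m\mid\mathcal I)=q_m$ on $\{\tau_m<\infty\}$. In particular $E(R^*_{M_1}\mid\mathbf M)=\eta(\mathbf M)$. By (b), the latent variable $(R^*,Z(\mathbf M))$ gives a stationary treated-arm model that reproduces the data.

For the control arm, use the generating model with latent variable $(Y(0,\cdot),Z(\mathbf M(0)))$. By (b), it is stationary and has $\zeta=Z$.

Apply Lemma 1 with the coupling of $R$ and $Z$ in the admissible law, and retain the first $T$ coordinates. This gives $\Theta_\infty\subseteq\Theta_T^S$. If the generating model satisfies A1.I, both arm models do so by (c). This proves part 2.

### S3.3 Convergence

Let $\theta_T\in\Theta_T^S$ converge to $\theta^*$ along a subsequence with $T\to\infty$. For each $T$, take the law of $(R,\mathbf M(0),\mathbf M(1))$ in a corresponding model, and pad the sequences with a fixed symbol. These laws live on a compact metric space, so a further subsequence converges weakly. Cylinder sets are both open and closed, so their probabilities converge.

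Under the limiting law:

- each $\mathbf M(a)$ is stationary given $R$;
- $\mathbf M(0)$ and $(\mathbf M(1),R_{M_1(1)})$ have their observed laws;
- $\theta^*=ER_{M_1(0)}$.

Stationarity gives $\theta^*=ER_{M_t(0)}$ for every $t$. Averaging over $t$ gives $\theta^*=E\sum_mR_mZ_m(\mathbf M(0))$. By (d), the law of $(R,\mathbf M(1),Z(\mathbf M(0)))$ is admissible. Hence $\theta^*\in\Theta_\infty$. Together with S3.2, this proves part 1.

### S3.4 The binary case

Every admissible law has $E(R\mid\mathbf M)\ge q^1$. By Lemma 2, its value is at least $\mathcal L(Z_1,q^1)$.

Conversely, generate $R$ from $q^1$ by (S1). Then generate $Z_1$ given $R$ from the optimal coupling in Lemma 2(a). This law is admissible and attains the bound. Replacing $Y$ by $1-Y$ gives the upper endpoint. ∎

## S4 Proof of Theorem 3, and equality in (8)

Take $Z$ independent of the treated-arm sequence $\mathbf M$. Given both, draw the $R_m$ independently with means $q_m+b_m(Z_m-r_m)$, where $b_m$ is a function of $\mathbf M$ satisfying

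$$
-\min\Big(\frac{q_m}{1-r_m},\frac{1-q_m}{r_m}\Big)\le b_m\le\min\Big(\frac{q_m}{r_m},\frac{1-q_m}{1-r_m}\Big).
$$

These means lie in $[0,1]$, as is seen by setting $Z_m=0$ and $Z_m=1$. The law is admissible because $EZ_m=r_m$. Moreover,

$$
E(R_mZ_m)=E\{q_mr_m+\rho_m\,b_m\,r_m(1-r_m)\}.
$$

At the two extreme choices of $b_m$, the product $b_mr_m(1-r_m)$ equals $(q_m+r_m-1)_+-q_mr_m$ and $\min(q_m,r_m)-q_mr_m$, respectively. This gives the stated endpoints, whose difference is (6). The claims about valid bounds follow from Theorem 2. ∎

**A symmetric family.** Let the treated measurements be independent fair coins, with $Y$ an independent fair coin. Let the control measurements be conditionally i.i.d., with a mean $Z_1$ whose law is symmetric about $1/2$. Let the control outcome be constant. These laws belong to $\mathcal P(\delta,0)$.

Every admissible law has $ER_0=ER_1=1/2$, so

$$
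E\{R_0(1-Z_1)+R_1Z_1\}=\tfrac12+E\{(R_1-R_0)(Z_1-\tfrac12)\}.
$$

The last term is at most $E|Z_1-\frac12|$ in absolute value. Both extremes are attained by taking $R$ uniform on $\{(0,1),(1,0)\}$ and independent of $\mathbf M$, and matching $R_1-R_0$ with the sign of $Z_1-\frac12$ or its opposite. Ties are broken by a fair coin. Hence

$$
\Theta_\infty=\big[\tfrac12-E|Z_1-\tfrac12|,\ \tfrac12+E|Z_1-\tfrac12|\big]. \tag{S3}
$$

Let $Z_1$ take the values $0,\frac12,1$ with probabilities $\rho/2,\,1-\rho,\,\rho/2$. The test–retest correlation is then $\rho$. Also $\Theta_{RR}=[0,1]$, $\theta_{\rm med}=\frac12$ and $\Theta_\infty=[(1-\rho)/2,(1+\rho)/2]$. The first inclusion in (8) is therefore an equality.

## S5 Proof of Theorem 4

The orders $T^{-1/2}$ and $T^{-1}$ are familiar from the recovery of a binomial mixing distribution (Tian et al., 2017). The moment-matching construction in S5.4 follows Lepski et al. (1999) and Cai and Low (2011).

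### S5.1 Tools

**A comparison inequality.** Suppose that $EX=EX'$. Suppose also that $Eq'_0$, $Eq'_1$ and $E(q_0'+q_1'-1)_+$ fall short of their counterparts for $q$ by at most $\Delta$. Their coefficients in (4) are nonnegative and sum to one, and $x_+=(|x|+x)/2$. Therefore

$$
\mathcal L(X,q)-\mathcal L(X',q')\le\Delta+\max_{0\le s\le1}\big(E|X'-s|-E|X-s|\big). \tag{S4}
$$

**Binomial deviations.** We have

$$
\max_{0\le z\le1}E|\mathrm{Bin}(T,z)/T-z|\sim(2\pi T)^{-1/2}, \tag{S5}
$$

and $z=1/2$ attains this asymptotically. Along sequences with $Tz(1-z)\to\infty$, the central limit theorem and uniform integrability give the asymptotic value $\{2z(1-z)/(\pi T)\}^{1/2}$. Along sequences on which $Tz(1-z)$ is bounded, Cauchy–Schwarz gives $O(1/T)$.

**Polynomial approximation.** Let $e_T(c)$ be the best uniform error in approximating $|x-c|$ on $[-1,1]$ by polynomials of degree at most $T$. Bernstein (1938) proved that $Te_T(c)\to\beta\sqrt{1-c^2}$ for each $c\in(-1,1)$. We need the uniform version

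$$
\max_{|c|\le1}e_T(c)\sim\beta/T. \tag{S6}
$$

To prove it, take maximizers $c_T$, which may be chosen nonnegative by symmetry. Pass to a subsequence with $c_T\to c$, and fix $c'\in(-1,c)$. Eventually $\kappa=(1+c_T)/(1+c')\ge1$, and

$$
[-1-c_T,\,1-c_T]\subseteq\kappa\,[-1-c',\,1-c'].
$$

By translation and the homogeneity of $|x|$, this gives $e_T(c_T)\le\kappa e_T(c')$. Thus $\limsup Te_T(c_T)\le\beta(1+c)/(1+c')$. Let $c'\uparrow c$. The matching lower bound comes from $c=0$.

### S5.2 Upper bounds under A1.E and A1.S

Fix a law in $\mathcal P(\delta,K)$ with $K<\infty$. In its generating model, $\gamma$ is almost surely a function of $\mathbf M(1)$, and $\mathbf M(1)$ is independent of $R$ given $\gamma$. By S3.1(d), $q_m=g_m(\gamma)$. The lower endpoint of $\Theta_\infty$ is $\mathcal L(Z_1,q)$.

Put $g=g_0+g_1-1$, which is $2K$-Lipschitz. We bound the gap between the lower endpoints. The same bound applies to the upper endpoints, because the class is closed under $Y\mapsto1-Y$.

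*Under A1.E.* The lower endpoint is $\mathcal L(\bar M,h^1)$. We have $h_m^1=E\{g_m(\gamma)\mid N\}$ except on an event of probability at most $(1-\delta)^T$. Also,

$$
E\big|g(\gamma)-E\{g(\gamma)\mid N\}\big|\le\big[E\{g(\gamma)-g(N/T)\}^2\big]^{1/2}\le K/\sqrt T .
$$

So (S4) applies with $\Delta=K/\sqrt T+2(1-\delta)^T$. Its last term is at most $E|\bar M-Z_1|$, which is bounded by (S5).

*Under A1.S with $K=0$.* In any compatible model, Lemma 3 applied given $U$, and then marginally, gives

$$
ER_m\ge E\{Y1(M_1=m)W_T\mid A=1\}=\mu_m\Pr(\tau_m\le T\mid A=1)\ge\mu_m-(1-\delta)^T .
$$

Hence $ER_0R_1\ge(\mu_0+\mu_1-1)_+-2(1-\delta)^T$. By (S2) and Lemma 2, $\theta\ge\mathcal L(\bar M,R)$. Now (S4) applies with $\Delta=2(1-\delta)^T$.

Adding the gaps at the two endpoints, we obtain

$$
D_T^E(K)\le\frac{2K+\sqrt{2/\pi}+o(1)}{\sqrt T},\qquad D_T^S(0)\le\frac{\sqrt{2/\pi}+o(1)}{\sqrt T}.
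$$

### S5.3 Upper bound under A1.I

Take any model satisfying A1.I that has the same law for $T\ge2$ measurements. Mark its quantities with primes. By (2) and Lemma 2, $\theta'\ge\mathcal L(\zeta_1',R')$.

*Control arm.* The variables $\zeta_1'$ and $Z_1$ have the same first $T$ moments. On $[0,1]$, the function $|z-s|$ is within $e_T(2s-1)/2$ of a polynomial of degree at most $T$. The last term in (S4) is therefore at most $\max_ce_T(c)$.

*Treated arm.* The observed law determines $Ef(\gamma')$ for polynomials $f$ of degree at most $T$. It also determines $E\{R_1'\gamma'f(\gamma')\}$ and $E\{R_0'(1-\gamma')f(\gamma')\}$ when the degree is at most $T-1$.

Put $n=\lfloor T/2\rfloor$, and let $\lambda:[0,1]\to[0,1]$ be a polynomial of degree at most $n$. Since $1-(1-x)^n$ is divisible by $x$,

$$
\begin{aligned}
E\{\lambda(\gamma')R_1'\}&\ge E\big[\lambda(\gamma')R_1'\{1-(1-\gamma')^n\}\big]\\
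&=E\big[\lambda(\gamma)g_1(\gamma)\{1-(1-\gamma)^n\}\big]\ \ge\ E\{\lambda(\gamma)g_1(\gamma)\}-(1-\delta)^n .
\end{aligned}
$$

The same argument with $1-x^n$ applies to $R_0'$. Taking $\lambda=1$ gives $ER_m'\ge Eq_m-(1-\delta)^n$. Since $R_0'R_1'\ge\lambda(\gamma')(R_0'+R_1'-1)$, we also get

$$
ER_0'R_1'\ge E\{\lambda(\gamma)g(\gamma)\}-2(1-\delta)^n .
$$

To choose $\lambda$, we use the Jackson kernel (DeVore and Lorentz, 1993, Chapter 7). This is a nonnegative even trigonometric polynomial $J_n$ of degree at most $n$ with

$$
\int_{-\pi}^{\pi}J_n(w)\,dw=1,\qquad\int_{-\pi}^{\pi}|w|J_n(w)\,dw\le C_0/n,
$$

where $C_0$ is an absolute constant. Write $x(\alpha)=(1+\cos\alpha)/2$, and define

$$
\lambda(x(\alpha))=\int_{-\pi}^{\pi}1\{g(x(\alpha+w))>0\}\,J_n(w)\,dw .
$$

The right side is an even trigonometric polynomial in $\alpha$. It therefore defines a polynomial $\lambda:[0,1]\to[0,1]$ of degree at most $n$.

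For real $u,v$ we have $u_+-u1(v>0)\le|u-v|$. Since $g\circ x$ is $K$-Lipschitz, it follows that $g_+-\lambda g\le C_0K/n$ on $[0,1]$.

Thus (S4) applies with $\Delta=C_0K/n+2(1-\delta)^n$. By (S6),

$$
D_T^I(K)\le\frac{4C_0K+2\beta+o(1)}T .
$$

### S5.4 Matching lower bounds

Use the symmetric family of Section S4, with the treated-arm model in which $R$ is uniform on $\{(0,1),(1,0)\}$. By Lemma 1 and the couplings used for (S3), any compatible control-arm model that satisfies A1.$C$ and has symmetric $\zeta_1$ gives

$$
|\Theta_T^C|\ge2E|\zeta_1-\tfrac12|. \tag{S7}
$$

*Under A1.E.* Take $Z_1\equiv1/2$, so that $|\Theta_\infty|=0$. The control-arm model with latent variable $N$ has $\zeta_1=N/T$. By (S5) and (S7),

$$
D_T^S(0)\ge D_T^E(0)\ge\{1+o(1)\}\sqrt{2/(\pi T)} .
$$

*Under A1.I.* By the Hahn–Banach and Riesz theorems, there is a signed measure on $[0,1]$ of total variation one that annihilates polynomials of degree at most $T$ and integrates $|z-\frac12|$ to $e_T(0)/2$. Its positive and negative parts each have mass $1/2$.

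Double these parts and symmetrize them about $1/2$. This gives symmetric probability laws $\nu_1,\nu_0$ with the same first $T$ moments and

$$
\int|z-\tfrac12|\,d\nu_1-\int|z-\tfrac12|\,d\nu_0=e_T(0).
$$

Generate the data with $Z_1\sim\nu_0$. The control-arm model with $\zeta_1\sim\nu_1$ has the same law for $T$ measurements. By (S3) and (S7), $D_T^I(0)\ge2e_T(0)\sim2\beta/T$.

Since $\mathcal P(\delta,0)\subseteq\mathcal P(\delta,K)$, parts 1 and 2 follow.

### S5.5 No uniform rate from overlap alone

Choose equally spaced points $x_0<\dots<x_{T+1}$ in $[\delta,1-\delta]$. For $j\in\{0,1\}$, let $\nu_j$ give mass $2^{-T}\binom{T+1}{i}$ to each $x_i$ with $i\equiv j\pmod2$. These probability laws have disjoint supports. They have the same first $T$ moments, because a finite difference of order $T+1$ annihilates polynomials of degree at most $T$.

In the treated arm, let $H$ be a fair coin, put $R=(H,H)$, and draw $\gamma$ from $\nu_H$. In the control arm, let $Z_1$ be uniform on $\{0,1\}$ and let the outcome be constant.

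The infinite treated record determines $\gamma$, and hence $H$. Thus $q_0=q_1=H$, every admissible law has $R=(H,H)$, and $\Theta_\infty=\{1/2\}$.

With $T$ measurements, however, the treated outcome is a fair coin independent of the record. That law is also reproduced by $\gamma\sim\nu_0$ and an independent $R$ uniform on $\{(0,1),(1,0)\}$. Coupling $R_1$ with $Z_1$ or with $1-Z_1$ in Lemma 1 gives $\theta=1$ or $\theta=0$. Hence $\Theta_T^I=[0,1]$. ∎

## S6 Proof of Theorem 5

By (2) and A2, $\theta=ER_B$. Given $(U,B)$, the value $R_B$ is fixed and $\mathbf M(1)$ is stationary. Lemma 3, with $\tau$ and $W_T$ computed from $\mathbf M(1)$, gives

$$
E\{R_B1(\tau_B\le T)\}=E\big[R_B1\{M_1(1)=B\}W_T\big]=E\{Y1(M_1=B)W_T\mid A=1\}.
$$

The last equality uses randomization and the fact that $Y=R_{M_1}$ in the treated arm.

The remainder $E\{R_B1(\tau_B>T)\}$ lies between $0$ and $\Pr(\tau_B>T)$, which proves (7). This probability decreases to $\Pr(\tau_B=\infty)$. Under A1.I with the stated overlap condition, it is at most $(1-\delta)^T$. ∎
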